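# Ranking Median Regression from Random Incomplete Rankings: Linear Sample Size under a Pairwise VC Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking median regression consists in predicting a ranking of $n$ items from a covariate, with error measured by the Kendall $\tau$ distance. We study it when each of $N$ individuals ranks only $k$ items, chosen at random independently of the individual. The class of predictive rules is only assumed to have VC dimension at most $V$ on each pair of items. Learning the pairs separately requires a sample size quadratic in $n/k$. We show that a linear size suffices, with no utility model and no condition on the noise. For uniformly chosen items and $N>nV/k$, the worst-case minimax excess of normalized risk is of order $\sqrt{nV/(kN)}$, up to a factor of at most $1+(\log n)/\sqrt k$. The upper bound extends, up to a squared logarithm, to any unknown law of the displayed subset, the risk then being measured on displayed items. For noiseless rankings of uniformly chosen items and $V\ge 2\log_2 n$, we find three regimes and determine the rate in each up to logarithms. For pairwise comparisons this rate is exactly of order $\min\{1,\sqrt{nV/N},n^2V/N\}$. The main tool is a packing theorem: such a class has $\varepsilon$-entropy $O(nV/\varepsilon)$. The results are statistical, and no computational efficiency is claimed.

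**Keywords:** Incomplete rankings, label ranking, minimax rates, packing numbers, pairwise comparisons, VC dimension

## 1. Introduction

Clémençon et al. (2018) developed a learning theory for predicting the preferences $\Sigma$ of an individual over $n$ items from a covariate $X$. Their theory is free of parametric assumptions. It asks only that, for each pair of items, the candidate rules induce a class of binary classifiers of VC dimension at most $V$. It requires full rankings as training data, however, and these are rarely available when $n$ is large. The authors name incomplete rankings as the next problem to solve.

Their complexity assumption suggests a pessimistic answer. It concerns one pair at a time, and provides no score or parameter shared between pairs. If each individual ranks $k$ random items, a given pair appears in about $Nk^2/n^2$ of the $N$ observations. One would therefore expect to need $N\gtrsim n^2V/k^2$.

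We prove that $N\gtrsim nV/k$ is the right condition. With uniformly chosen items, a normalized excess risk $\varepsilon$ is achieved with

$$N=O\left(\frac{nV}{k\varepsilon^2}\Big(1+\frac{\log^2(e/\varepsilon)}{k}\Big)\right)$$

observations, for every such class and every law of $(X,\Sigma)$. For small $\varepsilon$, order $nV/(k\varepsilon^2)$ is necessary in the worst case. In particular, for fixed $k$, $V$ and $\varepsilon$, one can compete with the best rule of the class although almost all pairs of items have never been compared. The only link between the pairs that we use is that predictions are permutations.

Low noise helps much less than it does with full rankings. For pairwise comparisons and $V\ge2\log_2n$, the worst-case rate remains of order $\sqrt{nV/N}$ throughout the range $nV\le N\le n^3V$, even without any noise.

Section 2 describes the framework and earlier work. Section 3 states the packing theorem. Section 4 gives the learning rates under arbitrary noise, under low noise, and under an unknown sampling design. Section 5 lists the remaining questions. All proofs are in the Appendix.

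## 2. Preliminaries

We write $[\![n]\!]=\{1,\dots,n\}$, $\mathfrak S_n$ for its set of permutations, and $\mathbb I\{\cdot\}$ for indicators. The letters $c,C$ denote positive universal constants that may change from line to line. Throughout, $2\le k\le n$ and $V\ge1$ are integers.

### 2.1 Ranking Median Regression

A permutation $\sigma$ gives rank $\sigma(i)$ to item $i$. The Kendall distance $d_\tau(\sigma,\sigma')$ counts the pairs that $\sigma$ and $\sigma'$ order differently. Let $(X,\Sigma)$ take values in $\mathcal X\times\mathfrak S_n$, and let $\mu$ be the law of $X$. A ranking rule is a measurable map $s:\mathcal X\to\mathfrak S_n$. We normalize its risk, and the distance between rules, to lie in $[0,1]$:

$$\mathcal R(s)=\binom n2^{-1}\mathbb E\,d_\tau(s(X),\Sigma),\qquad \rho_\mu(s,s')=\binom n2^{-1}\int d_\tau(s(x),s'(x))\,\mu(dx).$$

Clearly $|\mathcal R(s)-\mathcal R(s')|\le\rho_\mu(s,s')$. Set $s_{i,j}(x)=\mathbb I\{s(x)(i)<s(x)(j)\}$. We fix a class $\mathcal S_0$ of rules, taken countable to avoid measurability issues. The following condition is implied by Assumption 1 of Clémençon et al. (2018).

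**Assumption 1** *For all $i\ne j$, the class $\{s_{i,j}:s\in\mathcal S_0\}$ has VC dimension at most $V$.*

Let $p_{i,j}(x)=\mathbb P\{\Sigma(i)<\Sigma(j)\mid X=x\}$. The conditional law at $x$ is *stochastically transitive* if the relation $p_{i,j}(x)\ge1/2$ is transitive. When this holds for all $x$, an optimal rule $s^*$ follows every strict pairwise majority (Korba et al., 2017), and

$$\mathcal R(s)-\mathcal R(s^*)=\binom n2^{-1}\sum_{i<j}\mathbb E\Big[|2p_{i,j}(X)-1|\,\mathbb I\{s_{i,j}(X)\ne s^*_{i,j}(X)\}\Big].\tag{1}$$

### 2.2 Incomplete Rankings: Statistical Setup

Let $A$ be a random $k$-subset of $[\![n]\!]$, independent of $(X,\Sigma)$. We observe $N$ independent copies of $Z=(X,A,\Sigma|_A)$, where $\Sigma|_A$ is the relative order of the items of $A$. Their ranks in $\Sigma$ are not revealed. The loss

$$\ell_s(Z)=\binom k2^{-1}d_\tau\big(s(X)|_A,\Sigma|_A\big)$$

is observable. Except in subsection 4.3, $A$ is uniformly distributed, so that $\mathbb E\,\ell_s(Z)=\mathcal R(s)$. The worst-case minimax excess risk is

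$$\mathfrak M=\sup_{\mathcal X,\mathcal S_0}\ \inf_{\widehat s}\ \sup_{\mathrm{law}(X,\Sigma)}\Big\{\mathbb E\,\mathcal R(\widehat s)-\inf_{s\in\mathcal S_0}\mathcal R(s)\Big\}.\tag{2}$$

Here $\mathcal S_0$ satisfies Assumption 1, and the learned rule $\widehat s$ need not belong to $\mathcal S_0$. The rates are expressed through

$$\alpha=\frac{nV}{kN}.$$

### 2.3 Earlier Work

The usual approach to incomplete rankings trains one classifier per pair (Hüllermeier et al., 2008). The closest guarantee is due to Fotakis et al. (2022), who build on Clémençon and Vogel (2020). They analyze this approach under stochastic transitivity and a noise condition. They allow missingness to depend on $X$ and aim at predicting the conditional median exactly, so their criterion differs from ours. Their method needs data on every pair, hence $N\gtrsim n^2/k^2$. A quadratic cost also appears for convex surrogates of pairwise disagreement, which need order $n^2$ outputs to be calibrated (Ramaswamy and Agarwal, 2016).

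Linear or nearly linear sample sizes are known without covariates, for instance in the Plackett–Luce model (Hajek et al., 2014) and for noisy sorting (Mao et al., 2018). They are also immediate for rules that sort linear utilities on $\mathbb R^d$, whose comparisons are halfspaces in $\mathbb R^{nd}$. Assumption 1 provides no such parametrization.

Classes on product spaces with bounded VC dimension along each axis are studied by Livni and Mansour (2019), Coregliano and Malliaris (2024) and Holzman et al. (2026). In subsection 4.3 we borrow two ideas from this literature: discretizing one axis at a time, and estimating distances by the product of the empirical marginals.

## 3. A Packing Theorem for Ranking Rules

A set of rules is *$\varepsilon$-separated* if its pairwise distances exceed $\varepsilon$. Let $\mathcal M(\varepsilon,\mu)$ be the largest size of an $\varepsilon$-separated subset of $(\mathcal S_0,\rho_\mu)$.

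**Theorem 1** (PACKING) *Under Assumption 1, for every probability measure $\mu$ and every $\varepsilon\in(0,1]$,*

$$\log\mathcal M(\varepsilon,\mu)\le C\min\Big\{\frac{nV}{\varepsilon},\ n^2V\log\frac e\varepsilon\Big\}.\tag{3}$$

*Conversely, if $V\ge2\log_2n$ and $1/(32n)\le\varepsilon\le1/96$, there exist a class satisfying Assumption 1 and a measure $\mu$ for which $\log\mathcal M(\varepsilon,\mu)\ge c\,nV/\varepsilon$.*

The second term in (3) is the bound of Haussler (1995) applied to each pair. The first term is the new one. As in sample sort (Frazer and McKellar, 1970), a permutation is approximately determined by the positions of the items among $O(1/\varepsilon)$ random pivots. The same pivots can be used for all $x$. We show that these positions, recorded at $O(V/\varepsilon)$ random covariates, identify the rule approximately and cost only $O(1)$ bits per item and covariate on average. The use of one-inclusion prediction to bound a packing number comes from Haussler's proof.

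**Remark 2** (ON TRANSITIVITY) *If rules could output arbitrary tournaments, independent choices for each pair at $V$ points would give entropy of order $n^2V$ at a constant scale. The first term in (3) is thus due to the transitivity of the predictions. It requires no transitivity of the data distribution.*

## 4. Learning Rates with Incomplete Rankings

### 4.1 Arbitrary Noise

We use empirical risk minimization over an empirical cover, a device found in Buescher and Kumar (1996). Suppose that $\alpha<1$, which forces $N\ge2$. Take two disjoint subsamples of size $m=\lfloor N/2\rfloor$.

1. Let $\widehat\mu$ be the empirical law of the covariates in the first subsample. Choose a maximal $\sqrt\alpha$-separated subset $\mathcal G$ of $(\mathcal S_0,\rho_{\widehat\mu})$.
2. Let $\widehat{\mathcal R}(s)$ be the mean of $\ell_s$ over the second subsample. Output a minimizer $\widehat s_N$ of $\widehat{\mathcal R}$ over $\mathcal G$.

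**Theorem 3** (MINIMAX RATE) *Suppose that $A$ is uniform, that Assumption 1 holds and that $\alpha<1$. Set $L=1+\log\min\{n,1/\alpha\}$. For every law of $(X,\Sigma)$,*

$$\mathbb E\,\mathcal R(\widehat s_N)-\inf_{s\in\mathcal S_0}\mathcal R(s)\le C\sqrt{\frac{nV}{kN}}\,\Big(1+\frac L{\sqrt k}\Big).\tag{4}$$

*Conversely, for all $n,k,V,N$,*

$$\mathfrak M\ge\frac1{32}\min\Big\{1,\sqrt{\frac{nV}{kN}}\Big\}.\tag{5}$$

*The lower bound holds even if all conditional laws are stochastically transitive and $\mathcal S_0$ contains an optimal rule.*

The bounds match up to a constant when $k\ge L^2$, and up to the factor $L$ in all cases. In this worst-case sense, a ranking of $k$ random items is worth a fraction $k/n$ of a full ranking, although it reveals only about a fraction $(k/n)^2$ of the comparisons.

The proof applies the Hoeffding decomposition, used for ranking risks by Clémençon et al. (2008), to the random items inside each observation. The linear part is controlled pair by pair. The degenerate part is controlled by Theorem 1.

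### 4.2 When Do Fast Rates Occur?

With full rankings and a finite class, the following condition yields the rate $1/N$ (Clémençon et al., 2018, Proposition 7).

**Assumption 2** *For some $H\in(0,1/2]$ and all $x$, the conditional law is stochastically transitive and $\min_{i<j}|p_{i,j}(x)-1/2|\ge H$. The optimal rule $s^*$ belongs to $\mathcal S_0$.*

Let $\mathfrak M_H$ be the quantity (2) with the laws restricted by Assumption 2. The case $H=1/2$ is the noiseless case $\Sigma=s^*(X)$. Set $\Lambda=\log(enN)$ and

$$\varphi=\min\Big\{1,\ \alpha+\min\big\{\sqrt{\alpha/k},\ n\alpha/k\big\}\Big\}.$$

**Theorem 4** (NOISELESS RANKINGS) *Suppose that $A$ is uniform.*

*(i) Under Assumption 1, if $\Sigma=s^*(X)$ with $s^*\in\mathcal S_0$, then every $\widehat s\in\mathcal S_0$ that agrees with all the observations satisfies $\mathbb E\,\mathcal R(\widehat s)\le C\Lambda^3\varphi$.*

*(ii) If $V\ge2\log_2n$, then $\mathfrak M_{1/2}\ge c\varphi$.*

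*(iii) If $k=2$, then $\mathfrak M_{1/2}\le C\varphi$. Hence, for $k=2$ and $V\ge2\log_2n$,*

$$\mathfrak M_{1/2}\asymp\min\Big\{1,\sqrt{\frac{nV}N},\frac{n^2V}N\Big\}.$$

The rate $\varphi$ is first fast, then slow, then fast again:

| Sample size | Order of $\varphi$ |
|---|---|
| $nV/k\le N\le nV$ | $nV/(kN)$ |
| $nV\le N\le n^3V/k^2$ | $\sqrt{nV/(k^2N)}$ |
| $N\ge n^3V/k^2$ | $n^2V/(k^2N)$ |

The slow phase begins at error $1/k$. In the hard instances, the remaining mistakes then involve items so close in rank that they are seldom displayed together. It ends at error $1/n$, where one recovers the rate of learning each pair separately. For pairwise comparisons we also obtain the dependence on the margin.

**Corollary 5** (MARGIN CONDITION) *Suppose that $A$ is uniform, $k=2$ and $V\ge2\log_2n$. For $H\in(0,1/2]$, set $\varphi_H=\min\{1,\sqrt{nV/N},n^2V/(HN)\}$. Then*

$$c\,\varphi_H\le\mathfrak M_H\le C\Lambda\,\varphi_H.$$

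In this setting, and up to logarithms, the margin condition does not improve the worst-case rate until $N$ reaches $n^3V/H^2$.

### 4.3 Unknown Sampling Designs

Some items may be displayed more often than others, and some pairs never. We now let $A$ have any law $\nu$ on the $k$-subsets, and consider the risk on displayed items, $\mathcal R_\nu(s)=\mathbb E\,\ell_s(Z)$.

**Theorem 6** (ARBITRARY INDEPENDENT DESIGN) *Suppose that Assumption 1 holds and that $\alpha<1$. There is an estimator $\widetilde s_N\in\mathcal S_0$, not depending on $\nu$, such that whenever $A$ is independent of $(X,\Sigma)$,*

$$\mathbb E\,\mathcal R_\nu(\widetilde s_N)-\inf_{s\in\mathcal S_0}\mathcal R_\nu(s)\le C\sqrt{\frac{nV}{kN}}\,\log^2\Big(\frac{ekN}{nV}\Big).$$

**Remark 7** (ON INDEPENDENCE) *The conclusion fails if $A$ may depend arbitrarily on $X$. Let $X=(E,v)$ be uniform, where $E$ is a pair of items and $v\in[\![V]\!]$, and display $A=E$. Fix a permutation $\sigma_E$ in which the two items of $E$ are adjacent. Let each rule choose freely, at each point $(E,v)$, whether to swap them. Assumption 1 holds. For a uniformly random noiseless target and $N\le V\binom n2/2$, at least half of the points are unobserved. Every learner then errs on the displayed pair with probability at least $1/4$.*

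## 5. Conclusion and Perspectives

A VC condition on each pair is enough to learn ranking rules from independently sampled incomplete rankings, with a sample size linear in the number of items. We have not determined whether the term $L/\sqrt k$ in (4) is necessary, nor the exact logarithms in Theorem 4(i), Corollary 5 and Theorem 6. The low-noise lower bounds leave open the case $V<2\log_2n$. Finally, the estimators of Theorems 3 and 6 search over exponentially large sets. It remains to identify the classes and noise conditions for which their rates can be reached in polynomial time.

## Appendix

### Classical tools

Let $\mathcal F$ be a countable class of binary functions of VC dimension at most $V$. Let $P_m$ be the empirical measure of $m$ independent draws from $P$.

**(T1)** The class $\mathcal F$ has at most $(m+1)^V$ traces on $m$ points. The class $\{|f-f'|:f,f'\in\mathcal F\}$ has VC dimension at most $CV$. For $\varepsilon\le1$, $\mathcal F$ has an $\varepsilon$-cover in $L^1(P)$ of log-cardinality at most $CV\log(e/\varepsilon)$ (Haussler, 1995).

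**(T2)** For any $\zeta\in L^2(P)$, we have $\mathbb E\sup_f|(P_m-P)(\zeta f)|\le C\sqrt{V\,P\zeta^2/m}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

**(T3)** With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy $Pf\le2P_mf+C\big(V\log(e+m/V)+\log(1/\delta)\big)/m$ (Vapnik, 1998, Chapter 4).

**(T4)** Given $t-1$ independent points labeled by any $f\in\mathcal F$, the one-inclusion predictor errs at a new point with probability at most $V/t$ (Haussler et al., 1994).

**(T5)** Let a parameter be uniform on a hypercube. If flipping a given coordinate always changes the law of the data by at most $1/4$ in Kullback–Leibler divergence, every guess of that coordinate is wrong with probability at least $1/4$. This is Assouad's argument with Pinsker's inequality (Tsybakov, 2009, Chapter 2). For $0\le\gamma\le1/2$, the divergence between the Bernoulli laws of means $(1\pm\gamma)/2$ is at most $4\gamma^2$.

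### Proof of Theorem 1

For the second term in (3), take an $\varepsilon/2$-cover for each pair by (T1). Two rules with the same representatives are at distance at most $\varepsilon$. The first term needs a stable way to recover a permutation from pivots.

**Lemma 8** *Fix $\sigma\in\mathfrak S_n$. Let $J_1,\dots,J_p$ be independent uniform items, and set $b(i)=\#\{l:\sigma(J_l)<\sigma(i)\}$. There is a random variable $Y$ with $\mathbb EY\le8n^2/p$ such that, for every $\widehat b\in\mathbb R^n$ and every $\widehat\sigma$ sorting $\widehat b$ in nondecreasing order,*

$$d_\tau(\sigma,\widehat\sigma)\le Y+\frac{8n}p\sum_i|\widehat b(i)-b(i)|.$$

**Proof** Consider a pair with $r=\sigma(j)-\sigma(i)>0$. The difference $b(j)-b(i)$ is binomial with parameters $p$ and $r/n$. Call the pair bad if this difference is less than $pr/(2n)$, and let $Y$ count the bad pairs. Chernoff's bound gives

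$$\mathbb EY\le n\sum_{r\ge1}e^{-pr/(8n)}\le8n^2/p.$$

Put $e_i=|\widehat b(i)-b(i)|$. If $\widehat\sigma$ inverts a pair that is not bad, then $e_i+e_j\ge pr/(2n)$, so $r\le4n\max\{e_i,e_j\}/p$. Charge the pair to an endpoint with the larger error. Item $i$ is charged at most $8ne_i/p$ times. ∎

**Encoding.** Let $\mathcal F\subset\mathcal S_0$ be finite and $\varepsilon$-separated. Set $p=\lceil256/\varepsilon\rceil$ and $m=pV$. Draw independently a uniform rule $S\in\mathcal F$, uniform items $J_1,\dots,J_p$, and points $X_1,\dots,X_m$ of law $\mu$. Define

$$B_t(i)=\sum_{l=1}^pS_{J_l,i}(X_t),$$

with $S_{i,i}=0$. Given the pivots, $B_t$ determines all the summands, because

$$S_{J_l,i}(X_t)=\mathbb I\{B_t(J_l)<B_t(i)\}.$$

Apply (T4) to each pair $(J_l,i)$ and sum the predictions over $l$. This gives an integer $\widehat B_t(i)$, determined by the pivots, $X_1,\dots,X_t$ and $B_1,\dots,B_{t-1}$, such that

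$$\mathbb E|B_t(i)-\widehat B_t(i)|\le pV/t=m/t.\tag{6}$$

An integer-valued variable $D$ with $\mathbb E|D|\le u$, where $u\ge1$, has Shannon entropy at most $1+\log(3u)$. To see this, bound the entropy by the cross-entropy with the law proportional to $e^{-|z|/u}$ on $\mathbb Z$, whose normalizing constant is at most $1+2u$.

Let $W$ consist of the pivots, the points and $B_1,\dots,B_m$. The pivots and points are independent of $S$. The chain rule and (6) therefore bound the mutual information:

$$I(S;W)\le\sum_{t=1}^m\sum_{i=1}^n\mathrm{Ent}\big(B_t(i)-\widehat B_t(i)\big)\le n\sum_{t=1}^m\Big(1+\log\frac{3m}t\Big)\le4nm.\tag{7}$$

The last step uses $m^m/m!\le e^m$.

**Decoding.** Train the same predictors on all $m$ points. Let $\widehat S(x)$ sort the predicted pivot counts at $x$. This rule is a function of $W$. Lemma 8 and (6) with $t=m+1$ give

$$\mathbb E\,\rho_\mu(S,\widehat S)\le\binom n2^{-1}\frac{16n^2}p\le\frac{64}p\le\frac\varepsilon4.$$

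With probability at least $1/2$, we thus have $\rho_\mu(S,\widehat S)\le\varepsilon/2$. In that case $S$ is the unique element of $\mathcal F$ nearest to $\widehat S$. Fano's inequality yields $\frac12\log\#\mathcal F\le\log2+I(S;W)$. Together with (7), this proves (3).

**Sharpness.** The following classes also serve for the low-noise lower bounds.

**Lemma 9** (WINDOW CLASSES) *Let $V\ge2\log_2n$, let $2\le w\le n$ be an integer, and set $Q=\max\{1,\lfloor nV/(6w)\rfloor\}$. For each $x\in[\![Q]\!]$ one can choose $\lfloor n/w\rfloor$ disjoint sets of $w$ items, called windows, so that any two items share a window at no more than $V$ points.*

**Proof** This is clear if $Q=1$. Otherwise choose the windows uniformly and independently at each point. A given pair shares a window at $x$ with probability at most $w/n$. It does so at $V$ or more points with probability at most $(eQw/(nV))^V\le2^{-V}\le n^{-2}$. A union bound over the pairs concludes. ∎

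Define a class $\mathcal S^w$ on $\{0,1,\dots,Q\}$ as follows. At $0$, every rule outputs the identity. At $x\ge1$, the windows appear in a fixed order, followed by the leftover items in a fixed order. The order inside each window is free. Lemma 9 shows that $\mathcal S^w$ satisfies Assumption 1. We have $Q\ge nV/(12w)$. At each $x\ge1$, the windows cover at least $n/2$ items and contain at least a fraction $w/(4n)$ of all pairs.

Let $w$ be the least even integer above $32n\varepsilon$, so that $w\le96n\varepsilon\le n$. Let $\mu$ be uniform on $[\![Q]\!]$. In each window, keep $w/2$ items as a fixed block. Place each other item before or after that block according to one bit, ordering the items on each side by index. There are $K\ge Qn/4\ge c\,nV/\varepsilon$ bits, and each controls its own $w/2$ comparisons with the block.

The Varshamov–Gilbert bound provides at least $2^{K/8}$ words at mutual Hamming distance at least $K/8$. The corresponding rules are at distance at least

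$$\frac{(K/8)(w/2)}{Q\binom n2}\ge\frac w{32n}>\varepsilon.$$

This completes the proof of Theorem 1. ∎

### Proof of Theorem 3

We first record a standard chaining bound.

**Lemma 10** *Let $\mathcal G$ be finite, with a pseudometric $\rho\le1$, and let $h\ge1$. Let $(\xi_s)_{s\in\mathcal G}$ be centered variables such that, for $|\lambda|\le h/6$,*

$$\log\mathbb Ee^{\lambda\xi_s}\le\frac{16\lambda^2}{h^2},\qquad\log\mathbb Ee^{\lambda(\xi_s-\xi_{s'})}\le\frac{16\lambda^2\rho(s,s')}{h^2}.$$

*Let $\mathcal E\ge1$ be a nonincreasing upper bound on the log-packing numbers of $\mathcal G$. Suppose that $\log\#\mathcal G\le\mathcal E(\varepsilon_0)$ for some $\varepsilon_0\in(0,1]$. Then the averages $\bar\xi_s$ of $m$ independent copies satisfy*

$$\mathbb E\max_s|\bar\xi_s|\le\frac Ch\sum_{\varepsilon}\Big(\sqrt{\frac{\varepsilon\,\mathcal E(\varepsilon)}m}+\frac{\mathcal E(\varepsilon)}m\Big),$$

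*where the sum is over $\varepsilon\in\{1,1/2,1/4,\dots\}$ with $\varepsilon>\varepsilon_0/2$.*

**Proof** By the exponential moment method, the expected maximum in absolute value of $K$ averaged increments of $\rho$-length at most $r$ is at most

$$\frac Ch\Big(\sqrt{\frac{r\log(2K)}m}+\frac{\log(2K)}m\Big).$$

Choose a maximal $\varepsilon$-separated set at each listed scale. The coarsest is a single point. Link each element to a nearest element at the next coarser scale, and each element of $\mathcal G$ to a nearest element at the finest scale. Apply the bound to the initial point and to each family of links, and sum. ∎

Set $h=\lfloor k/2\rfloor$. Let $I_1,\dots,I_h,I'_1,\dots,I'_h$ be independent uniform items. Let $u,v\in\mathbb R^n$ be the empirical distributions of the two lists, and let $\bar u=(1/n,\dots,1/n)$.

**Lemma 11** *Let $D$ be a random $n\times n$ matrix with entries in $[-1,1]$, independent of the two lists. For $|\lambda|\le h/6$,*

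$$\mathbb E\exp\big(\lambda(u-\bar u)^\top D(v-\bar u)\big)\le1+\frac{16\lambda^2}{h^2}\cdot\frac{\mathbb E\|D\|_F^2}{n^2}.$$

**Proof** Symmetrize each list in turn. The left side is then at most $\mathbb E\exp(\theta\,\epsilon^\top K\epsilon')$, where $\theta=4\lambda/h^2$, $K_{a,b}=D(I_a,I'_b)$, and $\epsilon,\epsilon'$ are independent Rademacher vectors. Note that $\theta^2\|K\|_F^2\le16\lambda^2/h^2<1/2$.

Condition on $K$. Since $\cosh y\le e^{y^2/2}$, replacing $\epsilon'$ and then $\epsilon$ by standard Gaussian vectors can only increase the expectation. If $\kappa_1,\dots,\kappa_h$ are the singular values of $K$, the Gaussian expectation is

$$\prod_a(1-\theta^2\kappa_a^2)^{-1/2}\le(1-\theta^2\|K\|_F^2)^{-1/2}\le1+\theta^2\|K\|_F^2.$$

Finally, $\mathbb E\|K\|_F^2=h^2\,\mathbb E\|D\|_F^2/n^2$. ∎

**Reduction to the cover.** Let $\eta=\sup_{s,s'}|\rho_{\widehat\mu}(s,s')-\rho_\mu(s,s')|$. Applying (T1) and (T2) to each pair gives $\mathbb E\eta\le C\sqrt{V/m}\le C\sqrt\alpha$. By maximality of $\mathcal G$,

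$$\min_{\mathcal G}\mathcal R\le\inf_{\mathcal S_0}\mathcal R+\sqrt\alpha+\eta.\tag{8}$$

Moreover, $\mathcal R(\widehat s_N)\le\min_{\mathcal G}\mathcal R+2\max_{\mathcal G}|\widehat{\mathcal R}-\mathcal R|$. We bound the last term conditionally on the first subsample.

**Decomposition.** Generate $A$ by drawing the two lists and completing their union to a $k$-set with uniformly chosen further items. By symmetry, $A$ is uniform. Given $A$, the items $I_a$ and $I'_b$ coincide with probability $1/n$, and otherwise form a uniform pair of distinct elements of $A$.

Let $M_s(i,j)$ indicate that $s(X)$ and $\Sigma$ disagree on $\{i,j\}$, with $M_s(i,i)=0$. Then

$$\mathbb E[u^\top M_sv\mid X,\Sigma,A]=(1-1/n)\,\ell_s(Z).$$

Use this coupling independently for each observation of the second subsample. Jensen's inequality gives

$$\mathbb E\max_{\mathcal G}|\widehat{\mathcal R}-\mathcal R|\le2\,\mathbb E\max_{s\in\mathcal G}\big|(P_m-P)(u^\top M_sv)\big|.$$

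Set $\xi_s=(u-\bar u)^\top M_s(v-\bar u)$, so that

$$u^\top M_sv=\bar u^\top M_s\bar u+(u-\bar u)^\top M_s\bar u+\bar u^\top M_s(v-\bar u)+\xi_s.\tag{9}$$

**The first three terms.** For fixed $(i,j)$, the functions $M_s(i,j)$ of $(X,\Sigma)$ form a class of VC dimension at most $V$. By (T2), the first term of (9) contributes at most $C\sqrt{V/m}$.

The second term is $n^{-1}\sum_{i,j}(u_i-1/n)M_s(i,j)$, and $\mathbb E(u_i-1/n)^2\le1/(hn)$. Applying (T2) to each summand bounds its contribution by

$$Cn\sqrt{\frac V{hnm}}\le C\sqrt\alpha.$$

The third term is handled in the same way.

**The degenerate term.** We have $\mathbb E\|M_s-M_{s'}\|_F^2/n^2\le\rho_\mu(s,s')$. Lemma 11 therefore verifies the moment conditions of Lemma 10. Take $\varepsilon_0=\sqrt\alpha$ and let $\mathcal E$ be the right side of (3). Theorem 1, applied to $\mu$ and to $\widehat\mu$, verifies the entropy conditions.

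The terms $\mathcal E(\varepsilon)/(hm)$ sum to at most $CnV/(hm\sqrt\alpha)\le C\sqrt\alpha$. Each term $\sqrt{\varepsilon\,\mathcal E(\varepsilon)/m}$ is at most $C\sqrt{nV/m}$, and there are $O(\log(e/\alpha))$ of them. Only $O(\log(en))$ of these have $\varepsilon>1/n$. By the second bound in (3), the others sum to at most $C\sqrt{nV\log(en)/m}$. Hence

$$\mathbb E\max_{s\in\mathcal G}|P_m\xi_s|\le C\sqrt\alpha+\frac{CL}h\sqrt{\frac{nV}m}\le C\sqrt\alpha\,\Big(1+\frac L{\sqrt k}\Big).$$

This proves (4).

**Lower bound.** Let $X$ be uniform on $[\![V]\!]$, and let $\mathcal S_0$ contain all rules. Call the first $q=\lfloor n/2\rfloor$ items mobile. The others form a block in a fixed order. Set $\gamma=\min\{1,\sqrt\alpha\}/4$ and draw $\theta\in\{-1,1\}^{V\times q}$ uniformly.

Given $X=x$, each mobile item $i$ independently goes before the block with probability $(1+\gamma\theta_{x,i})/2$, and after it otherwise. The items on each side are ordered uniformly. For mobile items $i,i'$, we get

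$$p_{i,i'}(x)=\frac12+\frac\gamma4(\theta_{x,i}-\theta_{x,i'}).$$

The conditional laws are thus stochastically transitive: items with positive sign come first, then the block, then items with negative sign.

The coordinate $\theta_{x,i}$ affects an observation only if $X=x$ and $i\in A$. By data processing, flipping it changes the law of the sample by a divergence of at most $4\gamma^2Nk/(nV)\le1/4$. By (T5), each comparison between a mobile item and a block item is predicted wrongly with probability at least $1/4$. These comparisons make up at least half of all pairs, and each has weight $\gamma$ in (1). The average excess risk is at least $\gamma/8$, which proves (5). ∎

### Proof of Theorem 4

The next inequality is of the type introduced by Janson (1990). We give a direct proof for subsets of fixed size.

**Lemma 12** *Let $G$ be a graph on $[\![n]\!]$ with $|G|$ edges and degrees at most $\Delta$. Set $h=\lfloor k/2\rfloor$ and $g=\min\{h,n/\Delta\}$. A uniform $k$-subset contains no edge of $G$ with probability at most $\exp(-hg|G|/(4n^2))$.*

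**Proof** Use the coupling with two lists from the previous proof. Let $U_a$ be the union of the neighborhoods of $I_1,\dots,I_a$. If $A$ contains no edge, the second list avoids $U_h$. This has probability at most $\mathbb Ee^{-h|U_h|/n}$.

The increments of $|U_a|$ lie in $[0,\Delta]$. While $|U_a|\le|G|/\Delta$, the next increment has conditional mean at least $(2|G|-\Delta|U_a|)/n\ge|G|/n$. Put $\beta=g|G|/(4n^2)$ and

$$Y_a=\exp\big(a\beta-g|U_a|/(2n)\big).$$

Let $\tau$ be the first time that $|U_a|>|G|/\Delta$, capped at $h$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $Y$ stopped at $\tau$ is a supermartingale. Thus $\mathbb EY_\tau\le1$.

As $g\le h$, we have

$$e^{-h|U_h|/n}\le Y_\tau\exp\big(-\tau\beta-h|U_\tau|/(2n)\big)\le Y_\tau e^{-h\beta}.$$

The last inequality is clear if $\tau=h$. Otherwise it follows from $|U_\tau|>|G|/\Delta\ge g|G|/n$. Taking expectations concludes. ∎

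**Assertion (i).** Condition on $X_1,\dots,X_N$. Fix a scale $r\in\{1,2,4,\dots\}$ with $r<n$. For $s\in\mathcal S_0$, write $\sigma_t=s(X_t)$. Let $D_{r,t}(s)$ be the set of pairs on which $\sigma_t$ disagrees with $s^*(X_t)$ and whose ranks in $\sigma_t$ differ by an amount in $[r,2r)$.

There is a list of $p=\lceil n\Lambda/r\rceil$ pivots that meets every interval of $r$ consecutive ranks in every $\sigma_t$. Indeed, a random list fails with probability at most $nNe^{-\Lambda}<1$. Let $b_t(i)$ count the pivots preceding $i$ in $\sigma_t$, and set $\bar\sigma_t(i)=\#\{j:b_t(j)\le b_t(i)\}$. Items whose ranks differ by at least $r$ have different values of $b_t$. Therefore

$$\sigma_t(i)\le\bar\sigma_t(i)<\sigma_t(i)+r.$$

Let $G_t$ consist of the pairs with $0<|\bar\sigma_t(i)-\bar\sigma_t(j)|<3r$ that $\bar\sigma_t$ orders differently from $s^*(X_t)$. This graph contains $D_{r,t}(s)$ and has degrees at most $8r$. Each of its edges is a disagreement between $\sigma_t$ and $s^*(X_t)$. So, if $s$ agrees with the data, $A_t$ contains no edge of $G_t$, for every $t$.

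The sequence $(G_t)_{t\le N}$ is determined by the pivots and by the traces of $np$ pairwise classifiers. By (T1), the number of sequences that can arise is at most

$$n^p(N+1)^{npV}\le\exp(4n^2V\Lambda^2/r).$$

This collection of sequences does not depend on the sets $A_t$. Apply Lemma 12 with $\Delta=8r$, and take a union bound over sequences and scales. With probability at least $1-e^{-\Lambda}$, every rule that agrees with the data satisfies, at every scale,

$$\frac{hg}{4n^2}\sum_t|D_{r,t}(s)|\le\frac{6n^2V\Lambda^2}r.$$

Now $1/g\le1/h+8r/n$, and trivially $|D_{r,t}(s)|\le nr$. With $\mu_N$ the empirical law of all the covariates, we obtain

$$\rho_{\mu_N}(\widehat s,s^*)\le C\sum_r\min\Big\{\frac rn,\ \Lambda^2\alpha\Big(1+\frac n{kr}\Big)\Big\}\le C\Lambda^3\alpha+C\min\Big\{\Lambda\sqrt{\frac\alpha k},\ \Lambda^2\frac{n\alpha}k\Big\}.$$

Finally, apply (T3) to each pair. With probability at least $1-e^{-\Lambda}$,

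$$\mathcal R(\widehat s)=\rho_\mu(\widehat s,s^*)\le2\rho_{\mu_N}(\widehat s,s^*)+CV\Lambda/N.$$

Since $e^{-\Lambda}\le V/N\le\alpha$ and the risk is at most $1$, assertion (i) follows.

**Assertion (ii).** Use the class $\mathcal S^w$ with a uniformly random target, and put $\delta=w/n$. Give mass $\pi/Q$ to each $x\in[\![Q]\!]$ and the remaining mass to $0$, where

$$\pi=\min\Big\{1,\frac\alpha{48\,\delta\min\{1,k\delta\}}\Big\}.$$

Say that an item in a window at $x$ is *tested* if some observation at $x$ contains both it and another item of its window. This has probability at most

$$N\cdot\frac\pi Q\cdot\frac kn\min\{1,k\delta\}\le\frac{12\pi\delta\min\{1,k\delta\}}\alpha\le\frac14.$$

Two items of the same window are therefore both untested with probability at least $1/2$. On that event, exchanging them in the target at $x$ leaves the data unchanged, so their order is conditionally uniform. It follows that

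$$\mathfrak M_{1/2}\ge\frac{\pi\delta}{16}\ge c\min\Big\{\delta,\ \max\Big\{\alpha,\frac\alpha{k\delta}\Big\}\Big\}.$$

The choice $w=n$ gives $c\min\{1,\alpha\}$. If $\alpha\le1$, the choice $w=\max\{2,\lfloor n\sqrt{\alpha/k}\rfloor\}$ gives $c\min\{\sqrt{\alpha/k},n\alpha/k\}$. Together these prove (ii).

**Assertion (iii).** We may assume $\alpha<1$. Consider first the estimator $\widehat s_N$, and condition on the first subsample. Since $\mathbb Ee^{-\ell_s}\le e^{-\mathcal R(s)/2}$, the exponential moment method gives

$$\mathbb E\max_{\mathcal G}(\mathcal R-2\widehat{\mathcal R})\le\frac{2\log\#\mathcal G}m.$$

Also, $\mathbb E\,\widehat{\mathcal R}(\widehat s_N)\le\min_{\mathcal G}\mathcal R$. Averaging over the first subsample and using (8), Theorem 1 and $k=2$, we get

$$\mathbb E\,\mathcal R(\widehat s_N)\le C\sqrt\alpha+\frac{CnV}{m\sqrt\alpha}\le C\sqrt\alpha.$$

Alternatively, run the one-inclusion predictor separately on each pair. The number $N_E$ of observations of a pair $E$ is binomial, with $\mathbb E[1/(N_E+1)]\le\binom n2/(N+1)$. By (T4), the predicted tournament has expected normalized error at most $n^2V/(2N)$. Replacing it at each $x$ by a nearest permutation at most doubles the error. Choosing between the two procedures according to $(n,V,N)$ proves (iii). ∎

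### Proof of Corollary 5

Put $\gamma_0=\sqrt{n^3V/N}$. If $H<\gamma_0$, the upper bound follows from Theorem 3.

If $H\ge\gamma_0$, view the problem as binary classification of $(X,A)$. The induced class has VC dimension at most $V'=\binom n2V$ and contains the Bayes classifier. The margin is at least $2H\ge\sqrt{V'/N}$. Under these conditions, Massart and Nédélec (2006) bound the expected excess risk of empirical risk minimization by

$$\frac{CV'}{HN}\Big(1+\log\frac{4NH^2}{V'}\Big)\le\frac{C\Lambda n^2V}{HN}.$$

For the lower bound, set $\gamma=\max\{H,\gamma_0\}$. If $\gamma\ge1/4$, then $\varphi_H\le C\varphi$, and Theorem 4(ii) applies because $\mathfrak M_H\ge\mathfrak M_{1/2}$.

Otherwise take the class $\mathcal S^2$ with a uniform target. Give mass $\pi/Q$ to each $x\in[\![Q]\!]$ and the rest to $0$. In $\Sigma$, let each window independently follow the target with probability $1/2+\gamma$, all other comparisons being deterministic. Assumption 2 holds. Flipping one window of the target changes the law of the sample by a divergence of at most

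$$\frac{16\gamma^2N\pi}{Q\binom n2}\le\frac{1536\,\pi\gamma^2}{\gamma_0^2}.$$

Choose $\pi=\gamma_0^2/(6144\gamma^2)$. By (T5) and (1), the average excess risk is at least

$$\frac{\pi\gamma}{4n}\ge c\min\Big\{\sqrt{\frac{nV}N},\frac{n^2V}{HN}\Big\}.\qquad∎$$

### Proof of Theorem 6

We average problems of pairwise comparisons, each involving about $n/k$ items.

**Random restriction.** For $T\subset[\![n]\!]$, let $f_{s,T}(Z)$ indicate that $A\cap T$ has exactly two elements and that $s(X)$ and $\Sigma$ disagree on them. Let $\mathbb E_T$ denote expectation over a set $T$ that contains each item independently with probability $1/k$. Then

$$\mathbb E_Tf_{s,T}(Z)=\kappa\,\ell_s(Z),\qquad\kappa=\binom k2k^{-2}(1-1/k)^{k-2}\ge\frac1{2e}.\tag{10}$$

Sets with fewer than two elements contribute zero and are ignored below. Fix $T$ and write $r=\#T$.

Let $\rho_T(s,s')$ be the probability under $\mu\otimes\nu$ that $A\cap T$ is a pair on which $s(X)$ and $s'(X)$ disagree. By independence, it equals $P|f_{s,T}-f_{s',T}|$. Define $\widehat\rho_T$ in the same way from $\widehat\mu\otimes\widehat\nu$, the product of the empirical marginals of the first subsample.

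**Entropy.** The orders on $T$ cannot shatter a set of pairs containing a cycle, so they have VC dimension at most $r-1$. By (T1), the events

$$D_{\sigma,\sigma'}=\{A:\ A\cap T\text{ is a pair on which }\sigma\text{ and }\sigma'\text{ disagree}\}$$

form a class of VC dimension at most $Cr$. By (T3), there is an empirical measure $\nu'$ on at most $C(r/\varepsilon)\log(e/\varepsilon)$ sets such that

$$\nu(D_{\sigma,\sigma'})\le2\nu'(D_{\sigma,\sigma'})+\varepsilon/2\quad\text{for all }\sigma,\sigma'.$$

For each pair $A\cap T$ arising from these sets, take an $\varepsilon/8$-cover of its classifiers in $L^1(\mu)$. Integrating the last inequality over $x$ shows that rules with the same representatives are at $\rho_T$-distance at most $\varepsilon$. The log-packing numbers are thus at most

$$\mathcal E_T(\varepsilon)=\frac{CrV}\varepsilon\log^2\frac e\varepsilon.\tag{11}$$

This holds for any two marginals, hence also for $\widehat\rho_T$.

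**Estimating distances.** Write

$$\widehat\mu\otimes\widehat\nu-\mu\otimes\nu=(\widehat\mu-\mu)\otimes\widehat\nu+\mu\otimes(\widehat\nu-\nu).$$

For the first term, condition on the displayed sets and apply (T2) to each pair. For the second, apply (T2) at each $x$ to the events $D_{\sigma,\sigma'}$. With $\varepsilon_T=\sqrt{rV/m}$, this gives

$$\mathbb E\sup_{s,s'}|\widehat\rho_T(s,s')-\rho_T(s,s')|\le C\big(\sqrt{V/m}+\sqrt{r/m}\big)\le C\varepsilon_T.\tag{12}$$

**The estimator.** Choose a maximal $\varepsilon_T$-separated subset $\mathcal G_T$ of $(\mathcal S_0,\widehat\rho_T)$. Let $s^T$ be an element of $\mathcal G_T$ nearest to $s$. With $P_m$ the empirical measure of the second subsample, let $\widetilde s_N$ minimize

$$\widetilde{\mathcal R}(s)=\kappa^{-1}\,\mathbb E_T\,P_mf_{s^T,T}$$

over $\mathcal S_0$. This criterion takes finitely many values, so the minimum is attained.

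Set $\psi(y)=y\log^2(e+1/y)$, an increasing function. We claim that

$$\mathbb E\sup_s|P_mf_{s^T,T}-Pf_{s,T}|\le C\psi(\varepsilon_T).\tag{13}$$

This is trivial if $\varepsilon_T>1$. Otherwise, condition on the first subsample and apply Lemma 10 to $\mathcal G_T$, with $h=1$, $\xi_s=f_{s,T}-Pf_{s,T}$ and the entropy bound (11). Its moment conditions follow from $e^y\le1+y+y^2$ for $|y|\le1$. We obtain

$$\mathbb E\max_{s\in\mathcal G_T}|(P_m-P)f_{s,T}|\le C\psi(\varepsilon_T).$$

By (12) and maximality, $\mathbb E\sup_s\rho_T(s,s^T)\le C\varepsilon_T$. This proves (13).

Finally, $\mathbb E_T\varepsilon_T\le\sqrt{nV/(km)}\le C\sqrt\alpha$, and

$$\psi(\varepsilon_T)\le\psi(\sqrt\alpha)+\varepsilon_T\log^2(e+1/\sqrt\alpha).$$

Averaging (13) over $T$ and using (10) gives

$$\mathbb E\sup_{s\in\mathcal S_0}|\widetilde{\mathcal R}(s)-\mathcal R_\nu(s)|\le C\sqrt\alpha\,\log^2(e/\alpha).$$

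The excess risk of $\widetilde s_N$ is at most twice this supremum. ∎
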